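# On the Contraction Ratio of Multidimensional Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Birkhoff's theorem on the contraction ratio of a positive matrix is extended, with the best possible bound, to positive matrices with any finite number of indices. Given bounds on the cross ratios of the two-dimensional slices, each two-dimensional marginal has a contraction ratio no larger than the corresponding correlation in a ferromagnetic Ising model. No factorization of the matrix is assumed. The result follows from a coupling theorem, which also gives a bounded-difference inequality with the optimal variance constant. For positive continuous specifications with finite spin spaces and summable logarithmic cross ratios, it gives the optimal uniqueness criterion in terms of those ratios. The ratio of convergence of the multidimensional Sinkhorn iteration, in relative entropy, is estimated from the same data.

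## 1. INTRODUCTION

J. Franklin and J. Lorenz [12] gave an elementary proof that a positive matrix of any dimension can be scaled to have prescribed positive marginals of equal mass. They estimated the ratio of convergence of Sinkhorn's iteration only in dimension two. There a theorem of G. Birkhoff [6] is available: a positive matrix whose largest cross ratio is $\vartheta$ contracts Hilbert's projective metric by the factor

$$\kappa=\frac{\vartheta^{1/2}-1}{\vartheta^{1/2}+1}.$$

This theorem suits the problem because scaling does not change $\vartheta$.

Let $A(x_1,\dots,x_n)$ be a positive matrix with finite index sets. Its natural invariants are the numbers $\vartheta_{uv}$, the largest cross ratios of the slices in which only $x_u$ and $x_v$ vary. The iteration, however, is governed by the two-dimensional marginals, in which the other indices are summed. How large can the contraction ratio of a marginal be?

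We answer this question exactly. *If $\vartheta_{uv}\le e^{4J_{uv}}$ for all pairs, then the largest possible contraction ratio of the $(u,v)$ marginal is the correlation $\langle\sigma_u\sigma_v\rangle$ of the Ising model with couplings $J$ and no external field.* In the language of statistical mechanics, interactions of any order and any sign cannot transmit more influence than the ferromagnet with the same cross ratios.

R. L. Dobrushin's comparison theorem [9] gives a bound from these data when the matrix $(\tanh J_{uv})$ has spectral radius less than 1. Gautier and Tudisco [13] extend Birkhoff's theorem to multilinear maps, with coefficients that compare entries differing in many indices. Van den Berg and Maes [5] bound disagreements of Markov fields by site percolation. Newman [20] and Alexander and Chayes [3] use random-cluster comparisons for systems with an internal symmetry.

The closest result is due to J. Ding, J. Song, and R. Sun [8]. They prove that an external field cannot increase the influence of boundary conditions in the Ising ferromagnet. Their inequality was recently extended to other even ferromagnets by Abdelghani, Bauerschmidt, Bodineau, and Dagallier [1] and by Ho [16]. These papers concern pair interactions, for which fixing one index merely rescales the others. That property fails for a general matrix, and even the sign of the interaction of two indices may depend on all the rest.

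In Section 2 we prove a coupling theorem for arbitrary positive matrices and derive its consequences. From [8] we borrow the scheme of induction, in which one field is replaced by a mixture of the values $0$ and $\infty$. We order the entries by a Kantorovich potential, an idea suggested by needle decompositions [17]. The new step is to obtain the mixture from a convex minimization whose multipliers are monotone for this order. In Section 3 we return to Sinkhorn's iteration.

## 2. COMPARING MULTIDIMENSIONAL MATRICES

The main work is in a lemma on partially ordered subsets of a cube. Four theorems will follow from it.

NOTATION. $V$ is a finite set. The numbers $J_{uv}=J_{vu}\ge0$ and $h_v\ge0$ are finite, and $J_{vv}=0$. The Ising model gives $\sigma\in\{\pm1\}^V$ a probability proportional to

$$I_h(\sigma)=\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big).$$

We write $m_v(h)$ for the mean of $\sigma_v$, and $\Gamma_{uv}$ for the mean of $\sigma_u\sigma_v$ when $h=0$.

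Adjoin a point $o$ to $V$ and put $J_{ov}=h_v$. The *random-cluster model* gives a set $\omega$ of edges on $V\cup\{o\}$ a probability proportional to $2^{k(\omega)}\prod_{e\in\omega}(e^{2J_e}-1)$, where $k(\omega)$ is the number of components. Let $C(V,h)$ be the random set of points of $V$ connected to $o$. We use three standard facts [15, Chapters 1 and 3].

(a) The probability that $v\in C(V,h)$ is $m_v(h)$.

(b) Suppose $h_v>0$. Let $h^0$ be $h$ with $h_v$ replaced by 0, and let $h^1_u=h_u+J_{uv}$ for $u\neq v$. Given that the edge $ov$ is absent, $C(V,h)$ has the law of $C^0=C(V,h^0)$. Given that it is present, $C(V,h)$ has the law of $C^1=\{v\}\cup C(V\setminus\{v\},h^1)$. Inserting the edge lowers $k$ exactly when $v\notin C^0$. Hence the probability $\eta$ that it is present satisfies

$$\frac{\eta}{1-\eta}=\beta\,\frac{1+m_v(h^0)}2,\qquad\beta=e^{2h_v}-1.\tag{2.1}$$

(c) By the FKG inequality, $C^1$ is stochastically larger than $C^0$.

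For multi-indices $x,y$ let $D(x,y)=\{v:x_v\neq y_v\}$. A *plan* for two nonnegative arrays $a,b$ of equal mass is a nonnegative matrix $\pi(x,y)$ with row sums $a(x)$ and column sums $b(y)$. It is *dominated* by a random set $C$ if, for $(x,y)$ drawn from the normalized plan,

$$\mathbf E\,F(D(x,y))\le\mathbf E\,F(C)\quad\text{for every increasing set function }F.$$

A plan *follows* a partial order $\succeq$ if $\pi(x,y)>0$ implies $x\succeq y$. A function is *increasing* if $x\succeq y$ implies $\varphi(x)\ge\varphi(y)$. By Strassen's theorem [21], a plan following $\succeq$ exists if and only if $\sum(a-b)\varphi\ge0$ for all increasing $\varphi$. For increasing $\varphi$, let $x\succeq_\varphi y$ mean that $x\succeq y$ and $\varphi(x)=\varphi(y)$. We will use the following consequence.

(d) If a differentiable function is minimized over the cone of increasing functions at $\varphi$, and its gradient there is $a-b$ with $a,b\geq 0$, then $a,b$ have a plan following $\succeq_\varphi$.

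Indeed, the gradient is nonnegative on the cone, so a plan following $\succeq$ exists. The gradient is also orthogonal to $\varphi$, so this plan charges only pairs with $\varphi(x)=\varphi(y)$.

For $x\in\{\pm1\}^V$, let $x^u$ be $x$ with the sign of $x_u$ reversed. A partial order on $X\subseteq\{\pm1\}^V$ is *admissible* if, whenever $x\succeq y$ and $u\in D(x,y)$, the points $x^u,y^u$ lie in $X$ and

$$x\succeq x^u\succeq y,\qquad x\succeq y^u\succeq y.\tag{2.2}$$

If $\succeq$ is admissible, so are $\succeq_\varphi$ and the restrictions of $\succeq$ to up-sets and to down-sets.

**LEMMA 1.** *Let $\succeq$ be an admissible order on a nonempty set $X\subseteq\{\pm1\}^V$. Let $a,b$ be positive on $X$ and have a plan following $\succeq$. Assume that*

$$\frac{a(x)\,b(y)}{a(x^u)\,b(y^u)}\le\exp\Big(4h_u+4\sum_{w\in D(x,y)}J_{uw}\Big)\tag{2.3}$$

*whenever $x\succeq y$ and $u\in D(x,y)$. Then $a,b$ have a plan that follows $\succeq$ and is dominated by $C(V,h)$.*

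NOTE. We assume (2.3) only for comparable pairs. The construction below need not preserve it for other pairs.

*Proof.* Let $a$ and $b$ have mass 1. We use lexicographic induction on $|V|$, the number of positive $h_v$, and $|X|$.

*Reductions.* Suppose $h=0$. By (2.2), comparable points are joined by a chain of single sign changes. Applying (2.3) to each step shows that $\log(b/a)$ is increasing. Therefore $\sum(a-b)\log(b/a)\ge0$, which forces $a=b$, and the diagonal plan will do.

Suppose next that $a(Z)=b(Z)$ for some up-set $Z\neq\emptyset,X$. Then the given plan splits into plans on $Z$ and on $X\setminus Z$. We apply the induction hypothesis to each and add the results.

We may thus assume that $a(Z)-b(Z)\ge c>0$ for all such $Z$. Integration over level sets gives

$$\sum(a-b)\varphi\ge c\,(\max\varphi-\min\varphi)\quad\text{for increasing }\varphi.\tag{2.4}$$

Fix $v$ with $h_v>0$, and use the notation of (b). Define

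$$U=\{x\in X:\ x^v\in X,\ x\succeq x^v\},\qquad L=\{x^v:x\in U\}.$$

These sets are disjoint. By (2.2),

$$x\succeq y,\ v\in D(x,y)\quad\Longrightarrow\quad x\in U,\quad y\in L,\quad x\succeq y^v,\quad x^v\succeq y.\tag{2.5}$$

If $U$ is empty, then (2.3) holds with $h^0$, and we conclude by induction and (c). So let $U$ be nonempty.

Suppose $x\succeq z$ and $z\in U$. Since $z\notin L$, we have $x_v=z_v$. Now (2.5), applied to $x\succeq z^v$, gives $x\in U$ and $x^v\succeq z^v$. The same argument applies to $L$ with the order reversed. Thus $U$ is an up-set, $L$ is a down-set, and $x\mapsto x^v$ is an order isomorphism between them. Comparable points of $U$ agree at $v$, as do comparable points of $L$.

*Splitting.* For $\varphi$ increasing on $X$ and $\psi$ increasing on $U$, define

$$\Phi(\varphi,\psi)=\sum_X(a-b)\varphi+\sum_{x\in U}\Big[a(x)\log\big(1+\beta e^{\psi(x)-\varphi(x)}\big)+b(x^v)\log\big(1+\beta e^{\varphi(x^v)-\psi(x)}\big)\Big].$$

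Adding the same constant to $\varphi$ and $\psi$ does not change $\Phi$, so we may take $\min\varphi=0$. Then an upper bound on $\Phi$ bounds $\varphi$, by (2.4), and the two logarithms bound $\psi$ from above and below. Hence $\Phi$ attains its minimum. At a minimizing pair, put

$$r(x)=\beta e^{\psi(x)-\varphi(x)}\quad(x\in U),\qquad s(y)=\beta e^{\varphi(y)-\psi(y^v)}\quad(y\in L),$$

with $r=0$ off $U$ and $s=0$ off $L$. Write $a=a'+a''$ and $b=b'+b''$, where

$$a'=\frac a{1+r},\qquad b'=\frac b{1+s},\qquad a''=\frac{ra}{1+r},\qquad b''=\frac{sb}{1+s}.$$

The gradient of $\Phi$ in $\varphi$ is $a'-b'$. Its gradient in $\psi$ is $a''-\tilde b$, where $\tilde b(x)=b''(x^v)$ for $x\in U$. By (d), the pair $a',b'$ has a plan following $\succeq_\varphi$ on $X$, and the pair $a'',\tilde b$ has a plan following $\succeq_\psi$ on $U$. Let $\mu$ be the common mass of $a''$ and $b''$, so that $0<\mu<1$.

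If $x\succeq y$ and $v\in D(x,y)$, then

$$r(x)s(y)=\beta^2\exp\Big(\big[\psi(x)-\psi(y^v)\big]-\big[\varphi(x)-\varphi(y)\big]\Big),\tag{2.6}$$

and both brackets are nonnegative, by (2.5).

*The first part.* We claim that $a',b'$ satisfy (2.3) for the order $\succeq_\varphi$ and the field $h^0$. Let $x\succeq_\varphi y$ and $u\in D(x,y)$. Then $\varphi$ has the same value at $x,y,x^u,y^u$.

Let $u\ne v$. Either $r(x^u)=0$, or both $x^u$ and $x$ lie in $U$ and $\psi(x)\ge\psi(x^u)$. In each case $r(x)\ge r(x^u)$. Likewise, either $s(y^u)=0$, or both $y^u$ and $y$ lie in $L$ and $\psi((y^u)^v)\ge\psi(y^v)$. In each case $s(y)\ge s(y^u)$. So the left side of (2.3) does not increase when $a,b$ are replaced by $a',b'$.

Let $u=v$. Then $r(x^v)=s(y^v)=0$, and (2.6) gives $r(x)s(y)\ge\beta^2$. The left side of (2.3) is therefore divided by

$$(1+r(x))(1+s(y))\ge(1+\beta)^2=e^{4h_v}.$$

This proves the claim. By induction, $a',b'$ have a plan $\pi'$ that follows $\succeq_\varphi$ and is dominated by $C^0$.

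*The second part.* Deleting the coordinate $v$ identifies $U$ with a subset of $\{\pm1\}^{V\setminus\{v\}}$, on which $\succeq_\psi$ is admissible. We claim that $a'',\tilde b$ satisfy (2.3) there with the field $h^1$.

Let $x\succeq_\psi z$ and $u\in D(x,z)$, and put $y=z^v$. Then $x\succeq y$ and $D(x,y)=D(x,z)\cup\{v\}$. The function $\psi$ has the same value at $x,z,x^u,z^u$. Since $\varphi$ is increasing, we get $r(x)\le r(x^u)$ and $s(y)\le s(y^u)$. Consequently

$$\frac{a''(x)\,\tilde b(z)}{a''(x^u)\,\tilde b(z^u)}\le\frac{a(x)\,b(y)}{a(x^u)\,b(y^u)}\le\exp\Big(4h^1_u+4\sum_{w\in D(x,z)}J_{uw}\Big),$$

as claimed. We apply the induction hypothesis and replace each column $z$ by $z^v$. This gives a plan $\pi''$ for $a'',b''$ that follows $\succeq$ and is dominated by $C^1$. Every pair charged by $\pi''$ has $v\in D(x,y)$ and $\psi(x)=\psi(y^v)$. By (2.6), every such pair has

$$r(x)s(y)\le\beta^2.\tag{2.7}$$

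The plan $\pi'+\pi''$ is dominated by the mixture of $C^0$ and $C^1$ with weights $1-\mu$ and $\mu$. In view of (b) and (c), it remains to prove $\mu\le\eta$.

*The mass of the second part.* On $Y=U\cup L$ define a relation $\sqsupseteq$ by discarding from $\succeq$ the pairs with $x\in U$, $y\in L$, and $x_v=y_v$. This relation is transitive, since a chain from $U$ to $L$ changes the coordinate $v$ exactly once.

It is also admissible. For pairs within $U$ or within $L$ this is already known. For a pair $x\succeq y$ with $v\in D(x,y)$, (2.5) shows that an intermediate point lies in $U$ if it agrees with $x$ at $v$, and in $L$ otherwise. Thus none of the relations (2.2) has been discarded.

Define $a^0,b^0$ on $Y$ by dividing $a$ by $1+\beta$ on $U$, dividing $b$ by $1+\beta$ on $L$, and leaving the other values alone. They satisfy (2.3) for $\sqsupseteq$ and $h^0$. Indeed, the new factors cancel if $u\neq v$, and they contribute $e^{-4h_v}$ if $u=v$.

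Let $\chi$ be increasing for $\sqsupseteq$. Then $\chi(x)\ge\chi(y)$ for every pair charged by $\pi''$. By (2.7), such a pair also has $(1+1/r(x))(1+1/s(y))\ge(1+1/\beta)^2$. The inequality of the arithmetic and geometric means gives

$$\begin{aligned}\sum_Ua^0e^\chi+\sum_Lb^0e^{-\chi}&=\frac1{1+\beta}\sum_{x,y}\pi''(x,y)\Big[\Big(1+\frac1{r(x)}\Big)e^{\chi(x)}+\Big(1+\frac1{s(y)}\Big)e^{-\chi(y)}\Big]\\&\ge\frac{2\mu}\beta.\end{aligned}\tag{2.8}$$

Now choose an increasing $\chi$ that minimizes $\sum_Y(a^0e^\chi+b^0e^{-\chi})$. One exists because $a^0,b^0>0$. Put $\hat a=a^0e^\chi$ and $\hat b=b^0e^{-\chi}$. By (d), they have a plan following $\sqsupseteq_\chi$, and so a common mass $\nu$. Comparing with the function $0$, and using (2.8) for that function, we find

$$2\nu\le\sum_Y(a^0+b^0)\le2-\beta\big(a^0(U)+b^0(L)\big)\le2(1-\mu).\tag{2.9}$$

The pair $\hat a,\hat b$ satisfies (2.3) for $\sqsupseteq_\chi$ and $h^0$, since the factors $e^{\pm\chi}$ cancel. By induction it has a plan $\hat\pi$ that follows $\sqsupseteq_\chi$ and is dominated by $C^0$. For $x\sqsupseteq y$ we have

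$$1_U(x)+1_L(y)=1+1_{\{v\in D(x,y)\}}.$$

Summing against $\hat\pi$ and using (a), (2.8), and (2.9), we obtain

$$\frac{2\mu}\beta\le\hat a(U)+\hat b(L)\le\big(1+m_v(h^0)\big)\nu\le\big(1+m_v(h^0)\big)(1-\mu).$$

By (2.1), this says that $\mu\le\eta$. ∎

NOTATION. A *positive matrix* is now a positive function $A$ on a product $\prod_{v\in V}S_v$ of finite sets. A *scaling* of $A$ is a matrix $A(x)\prod_vz_v(x_v)$ with all $z_v>0$. The *$u$-line* $A_u[x]$ is the vector obtained by varying $x_u$ and fixing the other indices. Hilbert's projective metric is

$$d(p,q)=\log\max_{s,t}\frac{p(s)q(t)}{p(t)q(s)}.$$

For a real function $F(x)$, let $\delta_v(F)$ be the largest change in $F$ caused by changing $x_v$ alone.

**THEOREM 1.** *Let $a,b$ be positive matrices of mass 1 with the same index sets. Assume that for all $u,x,y$*

$$d\big(a_u[x],b_u[y]\big)\le4h_u+4\sum_{w\in D(x,y)}J_{uw}.\tag{2.10}$$

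*Then $a,b$ have a plan dominated by $C(V,h)$. In particular, for every $F$,*

$$\Big|\sum aF-\sum bF\Big|\le\sum_v\delta_v(F)\,m_v(h).\tag{2.11}$$

*Proof.* Suppose some $S_v$ has at least three elements. Choose a nonzero vector $z$ on $S_v$ orthogonal to the $v$-marginals of both $a$ and $b$. It takes both signs, so there are $t_1,t_2>0$ with

$$\min(1+t_1z)=\min(1-t_2z)=0.$$

Multiply both matrices by $1+t_1z(x_v)$, or both by $1-t_2z(x_v)$, and delete the zero slices. Each new pair has mass 1, satisfies (2.10), and has a smaller set $S_v$. The original pair is a convex combination of the two, and convex combinations of dominated plans are dominated. By induction we may therefore assume $S_v\subseteq\{\pm1\}$ for all $v$.

Take a plan minimizing the mean of $|D(x,y)|$. By Kantorovich duality, there is a function $G$ with

$$G(x)-G(y)\le|D(x,y)|\qquad\text{for all }x,y,$$

and with equality on the pairs charged by the plan. Write $x\succeq y$ when equality holds. The triangle inequality for $|D|$ shows that this is a partial order and that it satisfies (2.2). Since (2.10) implies (2.3), Lemma 1 gives a dominated plan. The inequality (2.11) follows from (a). ∎

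NOTE. Equality holds in (2.11) when $a,b$ are proportional to $I_h,I_{-h}$ and $F(\sigma)=\sum c_v\sigma_v$ with all $c_v\ge0$.

For $u\neq w$, let $\vartheta_{uw}(A)$ be the maximum of $\exp d(A_u[x],A_u[y])$ over all $x,y$ that agree off $w$. This is the largest cross ratio of a $(u,w)$ slice. It is symmetric in $u,w$ and invariant under scaling. We say that $A$ is *of class $J$* if $\vartheta_{uw}(A)\le e^{4J_{uw}}$ for all $u\ne w$. Every positive matrix is of class $J$ for $J_{uw}=\frac14\log\vartheta_{uw}(A)$. For a matrix of class $J$, changing one index at a time gives

$$d\big(A_u[x],A_u[y]\big)\le4\sum_{w\in D(x,y)}J_{uw}.\tag{2.12}$$

Here is the multidimensional form of Birkhoff's theorem.

**THEOREM 2.** *Let $A$ be a positive matrix of class $J$, and let $u\ne v$. Let $A^{uv}$ be the two-dimensional matrix obtained by summing over all indices except $x_u$ and $x_v$. Then*

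$$\kappa(A^{uv})\le\Gamma_{uv}.$$

*Equality holds for all pairs at once when $A=I_0$.*

*Proof.* Let $a,b$ be the normalized slices $x_v=t$ and $x_v=t'$ of $A$. By (2.12), they satisfy (2.10) on $V\setminus\{v\}$ with $h_w=J_{wv}$. For this field $m_u(h)=\Gamma_{uv}$, by the symmetry $\sigma\mapsto-\sigma$. Therefore (2.11) gives, for every function $f$ of $x_u$,

$$\big|\mathbf E_A[f\mid x_v=t]-\mathbf E_A[f\mid x_v=t']\big|\le\Gamma_{uv}\,(\max f-\min f).\tag{2.13}$$

Consider a $2\times2$ submatrix of $A^{uv}$, with rows $s,s'$, columns $t,t'$, and cross ratio $\vartheta\ge1$. Restricting $S_u$ to $\{s,s'\}$ and scaling the index $x_u$ leave $A$ in class $J$. We can choose the scaling so that the two columns become proportional to $(\vartheta^{1/2},1)$ and $(1,\vartheta^{1/2})$. With $f$ the indicator of $s$, (2.13) becomes

$$\frac{\vartheta^{1/2}-1}{\vartheta^{1/2}+1}\le\Gamma_{uv}.$$

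Finally, $I_0$ is of class $J$, and its $(u,v)$ marginal is proportional to $1+\Gamma_{uv}\sigma_u\sigma_v$. This matrix has contraction ratio $\Gamma_{uv}$. ∎

EXAMPLE 1. Let $(a_{ijk})$ be a positive three-dimensional matrix. Let $\kappa_{12},\kappa_{13},\kappa_{23}$ be the largest contraction ratios in its three families of slices. Then

$$\kappa\Big(\sum_ka_{ijk}\Big)\le\frac{\kappa_{12}+\kappa_{13}\kappa_{23}}{1+\kappa_{12}\kappa_{13}\kappa_{23}}.$$

For $a_{ijk}=p_{ik}q_{kj}$ this is the classical rule $\kappa(PQ)\le\kappa(P)\kappa(Q)$. If all two-dimensional slices of a positive four-dimensional matrix have contraction ratio at most $t$, then all its two-dimensional marginals have contraction ratio at most $t(1+t^2)/(1-2t+3t^2)$. Both bounds are attained.

The next theorem reduces to McDiarmid's inequality [19] when $J=0$. Under Dobrushin's condition, estimates of this kind are due to Föllmer [11] and Külske [18]. The proof uses the full generality of Theorem 1 even when $A$ is a product of two-dimensional factors, because $Ae^{tF}$ need not be such a product.

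**THEOREM 3.** *Let $A$ be a positive matrix of class $J$ and mass 1, regarded as a probability distribution. For all real functions $F,G$ and all real $t$,*

$$|\operatorname{Cov}(F,G)|\le\tfrac14\,\delta(F)^T\Gamma\,\delta(G),\qquad\log\mathbf E\,e^{t(F-\mathbf EF)}\le\tfrac18\,t^2\,\delta(F)^T\Gamma\,\delta(F).$$

*For no $J$ can the constants $\frac14$ and $\frac18$ be lowered.*

*Proof.* It suffices to take $t\ge0$. Let $b=A$, and let $a$ be proportional to $Ae^{tF}$. By (2.12), they satisfy (2.10) with $h=t\delta(F)/4$. The inequality of Griffiths, Hurst, and Sherman [14] says that $m_v(\tau h)$ is concave in $\tau\ge0$. Hence $m_v(h)\le(\Gamma h)_v$, and (2.11) gives

$$\Big|\sum aG-\mathbf EG\Big|\le\tfrac14\,t\,\delta(F)^T\Gamma\,\delta(G).$$

Dividing by $t$ and letting $t\to0$ proves the first assertion. Taking $G=F$ and integrating in $t$ proves the second. If $A$ is proportional to $I_0$ and $F=G=\sum\sigma_v$, the first is an equality, and the second is an equality to order $t^2$. ∎

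For the last theorem of this section, let $V$ be countable, with each $S_v$ finite. A *positive continuous specification* assigns to each finite $\Lambda\subset V$ and each configuration $\xi$ outside $\Lambda$ a positive matrix $P_\Lambda(\cdot\mid\xi)$ of mass 1. These matrices are consistent under conditioning and continuous in $\xi$ for the product topology. A *Gibbs measure* is a probability measure with these conditional distributions. The specification is of class $J$ if all its matrices are.

Assume $\sum_wJ_{uw}<\infty$ for each $u$. Let $m_v^\Lambda$ be the Ising mean on $\Lambda$ with the field $h_u=\sum_{w\notin\Lambda}J_{uw}$. As $\Lambda$ increases to $V$, this mean decreases to the *spontaneous magnetization* $m_v^+$.

**THEOREM 4.** *Assume $\sum_wJ_{uw}<\infty$ for each $u$. Then every positive continuous specification of class $J$ with finite spin spaces has a unique Gibbs measure if and only if $m_v^+=0$ for all $v$.*

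*Proof.* Gibbs measures exist by compactness. By continuity, (2.12) remains valid when infinitely many indices are changed. Thus $P_\Lambda(\cdot\mid\xi)$ and $P_\Lambda(\cdot\mid\xi')$ satisfy (2.10) with the field just defined.

Let $F$ depend on finitely many indices, all in $\Lambda$. Average (2.11) over $\xi$ and $\xi'$ drawn from two Gibbs measures. The two means of $F$ then differ by at most $\sum_v\delta_v(F)m_v^\Lambda$, which tends to 0 if all $m_v^+$ vanish.

Conversely, if some $m_v^+>0$, the Ising specification itself has distinct plus and minus states. ∎

## 3. CONTRACTION RATIOS AND SINKHORN'S ITERATION

### *The Iteration*

Let $A$ be a positive matrix of class $J$ and mass 1, with $V=\{1,\dots,n\}$. Let $p_1,\dots,p_n$ be positive probability vectors on $S_1,\dots,S_n$. Exactly one scaling $\hat B$ of $A$ has these marginals [12].

Step $v$ of the iteration multiplies the current matrix by $p_v(x_v)/q(x_v)$, where $q$ is its $v$-marginal. A *sweep* consists of the steps $1,\dots,n$. Let $A^{(k)}$ be the matrix after $k$ sweeps, and let $r_v^{(k)}$ be its marginals. We measure the error and the residual by

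$$E_k=\sum_x\hat B(x)\log\frac{\hat B(x)}{A^{(k)}(x)},\qquad R_k=\sum_v\sum_s\frac{\big(r_v^{(k)}(s)-p_v(s)\big)^2}{p_v(s)}.$$

Carlier [7] proved geometric convergence with a ratio that depends on $n$ and on the quotient of the largest and smallest entries; see also [10]. That quotient can grow exponentially with $n$ even when each index interacts with only a few others. We use instead

$$M=\exp\Big(4\max_u\sum_wJ_{uw}\Big),\qquad\lambda=\text{the largest eigenvalue of }\Gamma.$$

### *An Error Bound*

**LEMMA 2.** *For $k\ge1$ we have $E_k\le MR_k$.*

*Proof.* Write $A^{(k)}$ as a multiple of $\hat Be^F$, where $F=\sum f_v(x_v)$ and $\sum_sp_v(s)f_v(s)=0$. Put $\|f_v\|^2=\sum_sp_v(s)f_v(s)^2$ and $N=\sum_v\|f_v\|^2$. For $0\le t\le1$, let $B$ be $\hat Be^{tF}$, normalized to mass 1.

By (2.12), parallel lines of a scaling of $A$ are within distance $\log M$ of each other. They are therefore within that distance of their sum. So after step $v$ every $v$-line is within $\log M$ of $p_v$, and steps at other indices preserve this property. It holds for all $v$ at $t=0$ and at $t=1$. The distance is convex in $t$, so it holds for $B$. In particular, the conditional probabilities of $x_v$, given the other indices, satisfy

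$$M^{-1}p_v(x_v)\le B(x_v\mid x_{-v})\le Mp_v(x_v).\tag{3.1}$$

Define $g_v(x)=f_v(x_v)p_v(x_v)/B(x_v\mid x_{-v})$. Under $B$, its mean given $x_{-v}$ is zero. Hence

$$\operatorname{Cov}\Big(F,\sum g_v\Big)=N,\qquad\mathbf Eg_v^2\le M\|f_v\|^2.$$

For $u\neq v$, fix all other indices. Let $Q(i,j)$ be the conditional law of $(x_u,x_v)$, with marginals $Q_1,Q_2$. The conditional mean of $g_ug_v$ is

$$\sum_{i,j}p_u(i)f_u(i)\,p_v(j)f_v(j)\Big(\frac{Q_1(i)Q_2(j)}{Q(i,j)}-1\Big).$$

Since $Q_1(i)Q_2(j)=\sum_{i',j'}Q(i,j')Q(i',j)$, the quotient lies between $e^{-4J_{uv}}$ and $e^{4J_{uv}}$. Thus

$$|\mathbf Eg_ug_v|\le(e^{4J_{uv}}-1)\|f_u\|\|f_v\|.$$

Because $\sum_v(e^{4J_{uv}}-1)\le M-1$, we get $\operatorname{Var}\sum g_v\le2MN$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}F\ge N/(2M)$.

The function $\epsilon(t)=\log\sum\hat Be^{tF}$ therefore has $\epsilon''\ge N/(2M)$ on $[0,1]$. Moreover $\epsilon(0)=0$, $\epsilon(1)=E_k$, and $\epsilon'(1)=\sum_v(r_v^{(k)}-p_v)^Tf_v\le(NR_k)^{1/2}$. Taylor's formula at $t=1$ yields

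$$E_k\le(NR_k)^{1/2}-\frac N{4M}\le MR_k.\qquad∎$$

### *The Ratio of Convergence*

**THEOREM 5.** *For every positive matrix of class $J$, all positive prescribed marginals, and all $k\ge0$,*

$$E_{k+1}\le\gamma E_k,\qquad\gamma=\frac{4M^2(\lambda-1)^2}{1+4M^2(\lambda-1)^2}.$$

*Proof.* On positive probability vectors we use the length element $(\sum dq^2/q)^{1/2}$. The map $q\mapsto2\sqrt q$ is an isometry into a sphere, so the distance is $\ell(p,q)=2\arccos\sum\sqrt{pq}$.

Let $K$ be the stochastic matrix giving the law of $x_u$ conditional on $x_v$ in some scaling of $A$. For any positive probability vector $q$, the matrix $q(t)K(t,s)$ is a marginal of another scaling. By (2.13), each of its two conditional expectation operators multiplies oscillations by at most $\Gamma_{uv}$. These operators are adjoint, and on functions of mean zero their product has eigenvalues at most $\Gamma_{uv}^2$. It follows that

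$$\sum\frac{(zK)^2}{qK}\le\Gamma_{uv}^2\sum\frac{z^2}q\qquad\text{if }\sum z=0.$$

Integrating along a geodesic gives $\ell(pK,qK)\le\Gamma_{uv}\,\ell(p,q)$.

Consider sweep $k+1$. Let $q$ be the $v$-marginal just before step $v$, and put $\ell_v=\ell(p_v,q)$. This step lowers the error by

$$\sum p_v\log\frac{p_v}q\ge-2\log\cos\frac{\ell_v}2\ge\frac{\ell_v^2}4.$$

It changes the $u$-marginal from $qK$ to $p_vK$, a distance of at most $\Gamma_{uv}\ell_v$. Since the $u$-marginal equals $p_u$ just after step $u$,

$$\ell\big(r_u^{(k+1)},p_u\big)\le\sum_{v>u}\Gamma_{uv}\ell_v.$$

By (3.1), $r_u^{(k+1)}\le Mp_u$, and for numbers $0\le r\le Mp$ we have $(r-p)^2/p\le M(2\sqrt r-2\sqrt p)^2$. The nonnegative symmetric matrix $\Gamma-I$ has norm $\lambda-1$. Therefore

$$R_{k+1}\le M\sum_u\ell\big(r_u^{(k+1)},p_u\big)^2\le M(\lambda-1)^2\sum_v\ell_v^2\le4M(\lambda-1)^2(E_k-E_{k+1}).$$

Lemma 2 completes the proof. ∎

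EXAMPLE 2. Let the indices be attached to sites of the triangular lattice, and let $A$ be a product of arbitrary positive three-dimensional factors, one for each triangle. Suppose $\vartheta_{uv}(A)\le\vartheta$ for neighboring sites; for other pairs $\vartheta_{uv}(A)=1$. From these data Dobrushin's condition reads $6\kappa<1$, that is, $\vartheta<1.96$.

The Ising model on this lattice has zero spontaneous magnetization exactly when $e^{4J}\le3$ [4]. By Theorem 4, every such system on the infinite lattice has a unique Gibbs measure if $\vartheta\le3$, and 3 cannot be replaced by a larger number.

For $\vartheta<3$, the row sums of $\Gamma$ are bounded uniformly over finite sets of sites [2], and $M\le\vartheta^6$. Theorem 5 then gives a ratio of convergence less than 1 that depends on $\vartheta$ alone. It is the same for every number of indices, every size of the index sets, and every choice of positive marginals.

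## REFERENCES

1. O. Abdelghani, R. Bauerschmidt, T. Bodineau, and B. Dagallier, The Ding–Song–Sun inequality for a class of even ferromagnets, arXiv:2609.08980 (2026).
2. M. Aizenman, D. J. Barsky, and R. Fernández, The phase transition in a general class of Ising-type models is sharp, *J. Statist. Phys.* 47:343–374 (1987).
3. K. S. Alexander and L. Chayes, Non-perturbative criteria for Gibbsian uniqueness, *Comm. Math. Phys.* 189:447–464 (1997).
4. R. J. Baxter, *Exactly Solved Models in Statistical Mechanics*, Academic Press, London, 1982.
5. J. van den Berg and C. Maes, Disagreement percolation in the study of Markov fields, *Ann. Probab.* 22:749–763 (1994).
6. G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85:219–227 (1957).
7. G. Carlier, On the linear convergence of the multimarginal Sinkhorn algorithm, *SIAM J. Optim.* 32:786–794 (2022).
8. J. Ding, J. Song, and R. Sun, A new correlation inequality for Ising models with external fields, *Probab. Theory Related Fields* 186:477–492 (2023).
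9. R. L. Dobrushin, Prescribing a system of random variables by conditional distributions, *Theory Probab. Appl.* 15:458–486 (1970).
10. S. Eckstein and A. Lakhal, Exponential convergence of general iterative proportional fitting procedures, arXiv:2502.20264 (2025).
11. H. Föllmer, A covariance estimate for Gibbs measures, *J. Funct. Anal.* 46:387–395 (1982).
12. J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735 (1989).
13. A. Gautier and F. Tudisco, The contractivity of cone-preserving multilinear mappings, arXiv:1808.04180 (2018).
14. R. B. Griffiths, C. A. Hurst, and S. Sherman, Concavity of magnetization of an Ising ferromagnet in a positive external field, *J. Math. Phys.* 11:790–795 (1970).
15. G. Grimmett, *The Random-Cluster Model*, Springer, Berlin, 2006.
16. F.-H. Ho, The Ding–Song–Sun inequality via a maximum principle, arXiv:2609.10528 (2026).
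17. B. Klartag, Needle decompositions in Riemannian geometry, *Mem. Amer. Math. Soc.* 249, No. 1180 (2017).
18. C. Külske, Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures, *Comm. Math. Phys.* 239:29–51 (2003).
19. C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, pp. 148–188.
20. C. M. Newman, Disordered Ising systems and random cluster representations, in *Probability and Phase Transition*, Kluwer, Dordrecht, 1994, pp. 247–260.
21. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36:423–439 (1965).
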